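# Network-Independent Sample Sizes and an Additive Approximation Scheme for Insuring Critical Paths

Claude

*Autonomous unpublished manuscript*

This paper asks how many scenarios are needed to decide which tasks of a project to insure against delay. The standard guarantees for sample average approximation grow linearly with the number of tasks. We prove that the sample size need not depend on the network at all when error is measured against total work, the sum of the root-mean-square uninsured durations. For every fixed precedence network, every joint distribution of durations with finite second moments, and every 1-Lipschitz lateness penalty, convex or not, $\exp(O(\log^3(1/\varepsilon)))$ scenarios bring the expected optimality gap to at most $\varepsilon$ times the total work. When error is measured against the critical path length instead, the worst-case sample size of a network of width $w\ge2$ lies between order $(w/\varepsilon)^2$ and $\exp(O(\log^3(w/\varepsilon)))$. The proof approximates an arbitrary network by random series-parallel networks that copy each unit of work a bounded number of times. We also obtain a sample bound for chance constraints with a deadline allowance, and a polynomial-time additive approximation scheme for Lipschitz penalties on arbitrary networks.

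*Key words:* project management; stochastic integer programming; sample average approximation; chance-constrained programming; series-parallel networks

## 1. Introduction

In this paper, we study the stochastic task insurance problem (STIP) of Shen, Smith, and Ahmed (2010). A project consists of tasks with random durations and fixed precedence relations. Before the durations are known, a manager may pay to insure tasks, which shortens them. The objective is the cost of insurance plus the expected penalty on the critical path length.

Shen et al. solve the STIP by applying decomposition algorithms to a sample average approximation (SAA). Every scenario adds a subproblem, so the reach of this approach depends on how the sample must grow with the project. The standard bounds of Kleywegt et al. (2001) for expectations, and of Luedtke and Ahmed (2008) for chance constraints, are proportional to the logarithm of the number of plans. This is linear in the number of tasks. Yet Shen et al. report gaps below 1% with 200 scenarios on networks ranging from 322 to 1,640 arcs. It is natural to ask whether the number of tasks belongs in the bound at all.

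General SAA theory does not settle this question. The bounds of Charikar et al. (2005) also contain the logarithm of the number of solutions. Bounds without such a term are known for convex problems that are strongly convex or regularized (Shalev-Shwartz et al. 2009, Liu and Tong 2024). Without regularization, even convex Lipschitz problems can require a sample linear in the dimension (Feldman 2016). Lam and Li (2021) give feasibility bounds through the Vapnik-Chervonenkis dimension, and Cheng et al. (2026) characterize sample sizes for broad classes of mixed-integer problems. Closer in spirit to our work are the size-independent bounds for norm-constrained neural networks of Golowich et al. (2018), and the length-independent tests for bounded-width branching programs of Newman (2002).

Our method is related to the practice of duplicating tasks until a network becomes series-parallel (Martin 1965, Dodin 1985). An exact conversion is a monotone formula for the longest path, and such formulas need superpolynomial size on layered networks (Shamir and Snir 1980). Salamon and Galpin (2009) study the alternative of adding precedence constraints. By contrast, we allow each path to lose a small fraction of the total work, and show that a bounded number of copies then suffices.

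With one scenario, the STIP is a discrete time-cost tradeoff problem, which is strongly NP-hard (De et al. 1997). Skutella (1998) and Daboul et al. (2020) give approximation algorithms. Grigoriev and Woeginger (2004) give dynamic programs for deterministic projects that are series-parallel or have bounded width.

We make three contributions. First, we prove the bounded-duplication result for every finite partial order (Theorem 1). Second, we deduce that the SAA sample size is independent of the network for Lipschitz penalties and durations with finite second moments, when error is measured against total work (Theorem 2). The durations may be arbitrarily correlated. When error is measured against the critical path length, a family of networks has bounded worst-case sample size if and only if it has bounded width (Corollary 1). Third, under the same assumptions, we give an additive approximation scheme for every network (Theorem 3). We know of no earlier result of the second or third kind for the STIP.

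In §2, we state the problem, treat series-parallel networks, and give a lower bound. We turn to arbitrary networks and chance constraints in §3, present the approximation scheme in §4, and conclude in §5. The longer proofs are in the appendices.

## 2. Problem Statement and Series-Parallel Case

A *network* is a set $\mathcal A$ of $m$ tasks with a partial order $\prec$. For an activity-on-arc graph, $a\prec b$ means that some directed path uses arc $a$ before arc $b$. A *chain* is a set of pairwise comparable tasks. The *width* is the largest number of pairwise incomparable tasks.

A plan $x\in\{0,1\}^{\mathcal A}$ insures task $a$ at cost $c_a\ge0$ if $x_a=1$. A random scenario $\xi$ specifies uninsured durations $d_a$, insured durations $g_a\in[0,d_a]$, and a penalty function $\Theta(\cdot,\xi)$. The task durations and the completion time are

$$\ell_a(x,\xi)=d_a-(d_a-g_a)x_a,\qquad \psi(x,\xi)=\max_{P\text{ a chain}}\ \sum_{a\in P}\ell_a(x,\xi).$$

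Given independent scenarios $\xi^1,\dots,\xi^N$, the true and sample objectives are

$$F(x)=cx+\mathbb E\,\Theta(\psi(x,\xi),\xi),\qquad F_N(x)=cx+\frac1N\sum_{s=1}^N\Theta(\psi(x,\xi^s),\xi^s).$$

We assume throughout that $\sigma_a=(\mathbb E d_a^2)^{1/2}$ is finite. Except in §3.3, we also assume that $\Theta(\cdot,\xi)$ is $\Lambda$-Lipschitz and that $\Theta(0,\xi)$ is integrable. The *total work* and the *nominal critical path length* are

$$\Delta=\sum_{a\in\mathcal A}\sigma_a>0,\qquad L=\max_{P\text{ a chain}}\ \sum_{a\in P}\sigma_a.$$

A network of width $w$ is a union of $w$ chains (Dilworth 1950), so $\Delta\le wL$.

We measure sampling error by

$$\mathcal E_N=\max\Big\{\mathbb E\max_x\,[F(x)-F_N(x)],\ \ \mathbb E\max_x\,[F_N(x)-F(x)]\Big\}.$$

Let $\hat x$ minimize $F_N$ over a fixed nonempty set of plans, and let $F^*$ be the minimum of $F$ over that set. Then $\mathbb EF_N(\hat x)\le F^*\le F(\hat x)$. The expected gap between these two bounds satisfies

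$$\mathrm{Gap}_N=\mathbb E[F(\hat x)-F_N(\hat x)]\le\mathcal E_N.$$

For an integrable function $h(x,\xi)$ and independent uniform signs $\zeta_s$, define the Rademacher average

$$R(h)=\mathbb E\max_x\frac1N\sum_{s=1}^N\zeta_sh(x,\xi^s).$$

It is subadditive, and $R(th)=|t|R(h)$. We use two standard facts (Ledoux and Talagrand 1991; Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9).

- *Symmetrization.* The expected maximum over $x$ of the difference between the sample mean and the true mean of $h$, in either order, is at most $2R(h)$.
- *Contraction.* If every $\phi(\cdot,\xi)$ is $\Lambda$-Lipschitz, then $R(\phi(h,\xi))\le\Lambda R(h)$.

Together they give

$$\mathcal E_N\le2\Lambda R(\psi).\tag{1}$$

For a single task,

$$R(\ell_a)=\frac12\,\mathbb E\Big|\frac1N\sum_s\zeta_s(d_a^s-g_a^s)\Big|\le\frac{\sigma_a}{2\sqrt N}.\tag{2}$$

A *formula* is a finite rooted tree whose internal nodes are gates $+$ or $\max$. The following gate-by-gate estimate is of a standard type (cf. Bartlett and Mendelson 2002).

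**Lemma 1.** *If a formula computes $h$ from functions $h_1,\dots,h_k$ at its leaves, listed with repetition, then $R(h)\le\sum_iR(h_i)$.*

**Proof.** Subadditivity handles the $+$ gates. Since $\max\{h,h'\}=\frac12(h+h')+\frac12|h-h'|$, contraction gives

$$R(\max\{h,h'\})\le\tfrac12R(h+h')+\tfrac12R(h-h')\le R(h)+R(h').$$

Induction on the tree completes the proof. □

**Proposition 1.** *On a series-parallel network, $\mathcal E_N\le\Lambda\Delta/\sqrt N$.*

**Proof.** The function $\psi$ is a formula with one leaf per task. Apply (1), (2), and Lemma 1. □

This bound is tight up to a factor of four.

**Proposition 2.** *On every network of width $w\ge2$, there is an instance with $\Theta(t,\xi)=t$, $L=1$, and $\Delta=w$ such that $\mathrm{Gap}_N\ge w/(4\sqrt N)$ for all $N\ge w$.*

**Proof.** Take $w$ incomparable tasks, each with insurance cost $1/\sqrt w$. In each scenario one of them, chosen uniformly, has uninsured duration $\sqrt w$. All other durations and costs are zero. Every plan has $F(x)=\sqrt w$. If $\hat p_a$ is the sample frequency of task $a$, then

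$$\min_xF_N(x)=\sqrt w\sum_a\min\{1/w,\hat p_a\}=\sqrt w-\frac{\sqrt w}2\sum_a|\hat p_a-1/w|.$$

A binomial variable with parameters $N\ge2$ and $p\in[1/N,1-1/N]$ has mean absolute deviation at least $\sqrt{Np(1-p)/2}$ (Berend and Kontorovich 2013). Hence $\mathrm{Gap}_N\ge(w/2)\sqrt{(1-1/w)/(2N)}\ge w/(4\sqrt N)$. □

## 3. Sample Sizes for the General Network Case

In a general network, the completion time of one task feeds several later computations. Lemma 1 charges for every such reuse, so its direct application gives a bound that grows with the network. We control the reuse in §3.1, and apply the result to Lipschitz penalties in §3.2 and to chance constraints in §3.3.

### 3.1. Unfolding a Network

Let $S$ be a finite partial order, and consider a formula whose leaves carry elements of $S$ or the constant 0. Starting at the root, follow one input of each $\max$ gate and all inputs of each $+$ gate. The elements reached form a *term*. The value of the formula is the largest total duration of a term.

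We call the formula an *unfolding* of $S$ if every term consists of distinct elements that form a chain. Thus an unfolding is a series-parallel network, made of copies of tasks, that creates no new paths.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2]$ and $K(\delta)=\exp(C\log^3(1/\delta))$. Every partial order $S$ with $M$ elements has a random unfolding $\Phi$, taking finitely many values, such that*

(a) *each element appears at no more than $K(\delta)$ leaves; and*

(b) *every chain $P$ of $S$ satisfies $\ \mathbb E\min\{|P\setminus Q|: Q\text{ is a term of }\Phi\}\le\delta M$.*

**Proof.** See Appendices A and B. □

The construction represents tasks by intervals along a reference chain and cuts at random points. A cut that meets only relatively short intervals loses little and needs no duplication. When a cut meets a long interval, the formula must offer alternatives. We show that most tasks are exposed to such alternatives at only $\mathrm{poly}(1/\delta)$ scales, however large $S$ is. A given chain needs to use only $O(\log^2(1/\delta))$ of them on the way to a typical task.

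### 3.2. Lipschitz Penalty Functions

For $\varepsilon\in(0,1/2]$, define

$$N_0(\varepsilon)=\big\lceil4K(\varepsilon^2/32)^2/\varepsilon^2\big\rceil=\exp\big(O(\log^3(1/\varepsilon))\big).$$

**Theorem 2.** *For every network, every joint distribution of durations with finite second moments, and every $\Lambda$-Lipschitz penalty,*

$$\mathrm{Gap}_N\le\mathcal E_N\le\varepsilon\Lambda\Delta\qquad\text{for all }N\ge N_0(\varepsilon).$$

**Proof.** Tasks with $\sigma_a=0$ have zero duration almost surely and can be deleted from the partial order. Replace every other task $a$ by a chain of $n_a=\lceil m\sigma_a/\Delta\rceil$ elements, each of duration $\ell_a/n_a$. The resulting order $S$ has $M\le2m$ elements and the same completion time $\psi$.

Take $\Phi$ from Theorem 1, and let $\bar\Phi(x,\xi)$ be its value averaged over the choice of $\Phi$. By part (a), Lemma 1, and (2),

$$R(\bar\Phi)\le K(\delta)\sum_an_aR(\ell_a/n_a)\le\frac{K(\delta)\Delta}{2\sqrt N}.\tag{3}$$

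Fix $x$ and $\xi$, and let $P$ be a longest chain of $S$. For any term $Q$, the Cauchy-Schwarz inequality bounds the duration of $P\setminus Q$ by $|P\setminus Q|^{1/2}(\sum_ad_a^2/n_a)^{1/2}$. Part (b) and Jensen's inequality give

$$0\le\psi(x,\xi)-\bar\Phi(x,\xi)\le\Big(\delta M\sum_ad_a^2/n_a\Big)^{1/2}.$$

The right-hand side does not depend on $x$. Since $\sigma_a/n_a\le\Delta/m$, its expectation is at most $\sqrt{2\delta}\,\Delta$. Therefore $R(\psi-\bar\Phi)\le\sqrt{2\delta}\,\Delta$. Combining this with (1) and (3),

$$\mathcal E_N\le\Lambda\Delta\big(K(\delta)/\sqrt N+\sqrt{8\delta}\big).$$

Set $\delta=\varepsilon^2/32$. □

**Remark 1.** The unfolding is used only in the analysis. Theorem 2 concerns the ordinary SAA problem, with no regularization and with any deterministic constraints on $x$.

For a given network, let $N^*(\varepsilon)$ be the least $n$ such that $\mathrm{Gap}_N\le\varepsilon\Lambda L$ for all $N\ge n$ and all instances on that network.

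**Corollary 1.** *For every network of width $w\ge2$ and every $\varepsilon\in(0,1/4]$,*

$$\frac{w^2}{16\varepsilon^2}\le N^*(\varepsilon)\le\exp\big(O(\log^3(w/\varepsilon))\big).$$

*In particular, $N^*(\varepsilon)$ is bounded over a family of networks if and only if their widths are bounded.*

**Proof.** Proposition 2 gives $\mathrm{Gap}_N>\varepsilon$ whenever $w\le N<w^2/(16\varepsilon^2)$. The upper bound, which also holds for $w=1$, follows from Theorem 2 with accuracy $\varepsilon/w$ and from $\Delta\le wL$. □

The following example shows that all scenarios must share one precedence order.

**Example 1.** Index $m=2^k$ tasks by $\mathbb F_2^k$, and let $d_a=1$, $g_a=0$, $c_a=1/2$, and $\Theta(t,\xi)=t$. A scenario draws a nonzero vector $v$ uniformly. It runs the two tasks of each pair $\{a,a+v\}$ in parallel, and the pairs in series. Each scenario is thus a series-parallel network of width two.

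In a given scenario, a plan's objective value is $m/2$ plus half the number of pairs with exactly one insured task. If $N<k$, the sampled vectors lie in a hyperplane. The plan that insures this hyperplane has sample value $m/2$ and true value greater than $5m/8$. Hence $\mathcal E_N\ge\Delta/8$ for all $N<\log_2m$.

### 3.3. Discontinuous Penalties and the Chance-Constrained Problem

Bounded penalties with jumps can be handled by allowing a time shift $\theta$.

**Corollary 2.** *Let each $\Theta(\cdot,\xi):\mathbb R\to[0,1]$ be nondecreasing. Let $\theta\in(0,\Delta]$ and $\kappa,\beta\in(0,1)$, and suppose that*

$$N\ge\max\big\{N_0(\kappa\theta/(2\Delta)),\ 2\kappa^{-2}\ln(2/\beta)\big\}.$$

*With probability at least $1-\beta$, every plan $x$ satisfies*

$$\mathbb E\,\Theta(\psi(x,\xi)-\theta,\xi)\le\frac1N\sum_s\Theta(\psi(x,\xi^s),\xi^s)+\kappa,$$

*as well as the same inequality with the expectation and the sample average interchanged.*

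**Proof.** The function $\tilde\Theta(t,\xi)=\theta^{-1}\int_0^\theta\Theta(t-u,\xi)\,du$ is $(1/\theta)$-Lipschitz and lies between $\Theta(t-\theta,\xi)$ and $\Theta(t,\xi)$. By Theorem 2, both one-sided maximum deviations for $\tilde\Theta$ have expectation at most $\kappa/2$. Changing one scenario changes either deviation by at most $1/N$. By the inequality of McDiarmid (1989), each exceeds $\kappa$ with probability at most $\exp(-N\kappa^2/2)\le\beta/2$. □

For a possibly random deadline $\mathcal T$, let $\Theta$ be the indicator of $t>\mathcal T$. On the event in Corollary 2, every plan that misses $\mathcal T$ in at most a fraction $\alpha$ of the sampled scenarios satisfies

$$\Pr\{\psi(x,\xi)>\mathcal T+\theta\}\le\alpha+\kappa.$$

The required sample depends on the project only through $\Delta/\theta$. This replaces the linear dependence on the number of tasks in bound (41) of Shen et al. (2010), at the price of the allowance $\theta$.

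**Remark 2.** The allowance cannot be dropped from this uniform statement. On a chain, let one uniformly chosen task have $d_a=m^{-1/2}$, let all other durations be zero, and let $\mathcal T=0$. Then $\Delta=1$. The plan that insures the sampled tasks is never late in the sample, but is late with probability at least $1-N/m$.

## 4. Approximation Scheme

Theorem 2 reduces the STIP to a constant number of scenarios. We now show that the reduced problem can be solved to comparable accuracy on any network. We assume rational data and an oracle that evaluates the penalty.

**Proposition 3.** *Given $N$ scenarios and $\delta\in(0,1)$, let $\omega_a=\max_sd_a^s$. In time $f(N,\delta)$ times a polynomial in the input size, for a function $f$ of $N$ and $\delta$ alone, one can compute a list of plans with the following property. For every plan $x$, some listed plan $x'$ satisfies $cx'\le cx$ and*

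$$|\psi(x',\xi^s)-\psi(x,\xi^s)|\le4\delta\sum_a\omega_a\qquad\text{for }s=1,\dots,N.$$

**Proof.** See Appendix C. □

**Theorem 3.** *Under the assumptions of Theorem 2, let the feasible set consist of all plans, or of all plans within a given insurance budget. For every $\varepsilon\in(0,1/2]$, there is an algorithm that draws $N_0(\varepsilon/2)$ scenarios and returns a feasible plan $\tilde x$ with*

$$\mathbb EF(\tilde x)\le F^*+\varepsilon\Lambda\Delta.$$

*Its running time is a function of $\varepsilon$ times a polynomial, of degree independent of $\varepsilon$, in the size of the network and the sampled data.*

**Proof.** Let $N=N_0(\varepsilon/2)$. Apply Proposition 3 with $\delta=\varepsilon/(8\sqrt N)$, and return a feasible listed plan that minimizes $F_N$. Since $\omega_a^2\le\sum_s(d_a^s)^2$, we have $\mathbb E\sum_a\omega_a\le\sqrt N\Delta$. Comparing with the listed representative of an optimal plan gives $\mathbb EF_N(\tilde x)\le F^*+\varepsilon\Lambda\Delta/2$. Theorem 2 gives $\mathbb E[F(\tilde x)-F_N(\tilde x)]\le\varepsilon\Lambda\Delta/2$. □

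**Remark 3.** Suppose that $\Theta(t,\xi)=t$ and that $\mathbb Eg_a\ge\mu\sigma_a$ for all $a$, with $\mu>0$ fixed. Then $F^*\ge\mu L$. In this case Theorem 3 yields a $(1+\varepsilon)$-approximation in expectation whenever $\Delta/L$ is bounded, and in particular on all networks of bounded width.

## 5. Conclusion

For Lipschitz penalties and durations with finite second moments, the number of scenarios needed to insure a project does not have to grow with the number of tasks. Relative to total work, it depends on the accuracy alone. Relative to the nominal critical path length, its worst case is governed by the width. Under the same assumptions, the STIP has an additive approximation scheme on every network.

The constants in Theorems 1–3 are far too large to guide computation, and they do not certify the samples of size 200 used by Shen et al. (2010). The main open question is whether $N_0(\varepsilon)$ can be made polynomial in $1/\varepsilon$, as it is for series-parallel networks. A second is whether $\Delta$ can be replaced by the total time that insurance can save.

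## Appendix A. A Lemma on Intervals

An interval has *class* $k\in\mathbb Z$ if its length lies in $[2^k,2^{k+1})$.

**Lemma 2.** *Consider finitely many closed intervals of positive length inside an interval of length $t$, none of which lies in the interior of another. For $b\ge1$, let $n_b(y)$ be the number of classes $k$ that have a member within distance $b2^k$ of $y$. Then $\int n_b(y)\,dy\le72bt$.*

**Proof.** For each $k$, choose a maximal family $\mathcal I_k$ of pairwise disjoint members of class $k$. A member of class at most $k-3$ cannot meet the middle third of any $I\in\mathcal I_k$, because it would then lie in the interior of $I$. Thus, as $k$ ranges over one residue class modulo 3, the middle thirds of the chosen intervals are disjoint. It follows that $\sum_k|\mathcal I_k|2^k\le9t$.

Every member of class $k$ meets a member of $\mathcal I_k$. The points within distance $b2^k$ of class $k$ therefore have measure at most $|\mathcal I_k|(6+2b)2^k\le8b|\mathcal I_k|2^k$. Sum over $k$. □

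## Appendix B. Proof of Theorem 1

We prove part (b) with $21\delta$ in place of $\delta$. Rescaling $\delta$ then gives the theorem. The use of random cuts is in the spirit of Arora (1998), and the random choice of reference chain resembles the choice of pivots in randomized search trees (Seidel and Aragon 1996). Set

$$w=\lceil1/\delta\rceil,\qquad D=\lceil4\ln(w/\delta)\rceil,\qquad\gamma=\frac1{wD},\qquad H=\frac{288w}{\gamma^2},$$

$$r=\lceil1+\log_{3/2}(2/\gamma)\rceil,\qquad j_0=12r\lceil\log_2(10^D/\delta)\rceil.$$

Remove chains with more than $\delta M$ elements from $S$ for as long as possible. This yields disjoint chains $C_1,\dots,C_w$, some possibly empty, with union $X_0$. Every chain of $S$ has at most $\delta M$ elements outside $X_0$. Fix a linear extension of $S$.

### B.1. Layouts

Let $X\subseteq X_0$, and let $X\cap C_i=\{s_1\prec\dots\prec s_n\}$ be nonempty. We call this chain the *spine*. For $z\in X\setminus C_i$, let $\mathrm{lo}(z)$ be the number of spine elements below $z$, and let $\mathrm{hi}(z)$ be the number of spine elements not above $z$. Then $\mathrm{lo}(z)\le\mathrm{hi}(z)$, and both are nondecreasing along chains.

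Give each element of $X$ a left symbol and a right symbol. List the symbols in the order

$$G_0,\ \text{left}(s_1),\ \text{right}(s_1),\ G_1,\ \dots,\ \text{left}(s_n),\ \text{right}(s_n),\ G_n.$$

The group $G_k$ contains first the left symbols of the elements with $\mathrm{lo}(z)=k$, and then the right symbols of those with $\mathrm{hi}(z)=k$. Each of these two parts follows the linear extension.

Place the symbols at $1,\dots,2|X|$ inside $T=(1/2,\,2|X|+1/2)$. The *window* $W(z)$ is the closed interval between the two symbols of $z$. We call this arrangement the *layout* $(X,i)$. It has three properties.

**(W1)** If $W(z)$ lies entirely to the left of $W(z')$, then $z\prec z'$.

**(W2)** The window of a spine element is disjoint from the window of every other element comparable to it.

**(W3)** Along each chain $X\cap C_h$, both endpoints of the windows increase.

To verify these, let $z$ be off the spine. Then $W(z)$ is left of $W(s_k)$ exactly when $\mathrm{hi}(z)<k$, that is, when $z\prec s_k$. Likewise, it is right of $W(s_k)$ exactly when $s_k\prec z$. This gives (W2), and also (W1) when a spine element is involved. If $z$ and $z'$ are both off the spine and $W(z)$ is left of $W(z')$, then $\mathrm{hi}(z)<\mathrm{lo}(z')$, so a spine element lies between $z$ and $z'$. Property (W3) follows from monotonicity and the order within groups.

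By (W3), Lemma 2 applies to the windows of each $X\cap C_h$. Let $n(y)$ be the sum over $h$ of the resulting functions $n_{2/\gamma}(y)$. Then $\int n(y)\,dy\le288w|X|/\gamma$.

Call $z$ *crowded* if $n(y)>H$ throughout $W(z)$. The first unit intervals of distinct windows have disjoint interiors, so

$$\text{at most }\gamma|X|\text{ elements are crowded.}\tag{B1}$$

For an interval $I$, let $X(I)$ be the set of uncrowded elements whose windows lie in $I$.

### B.2. Construction

We define two recursive procedures, each with an integer *budget* $j$. All random draws are independent.

**Procedure $B(X,j)$.** Return 0 if $j<0$ or $X=\varnothing$. Otherwise, if $X=\{z\}$, return the leaf $z$. Otherwise, return the maximum, over all $i$ with $X\cap C_i\ne\varnothing$, of $A(T,j)$ in the layout $(X,i)$.

**Procedure $A(I,j)$**, for an open interval $I$ in a given layout. Return 0 if $j<0$ or $X(I)=\varnothing$. Otherwise, draw $\tau$ uniformly from the middle third of $I$, and return the maximum of the following options.

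- The *free option* is $A(I^-,j)+A(I^+,j)$, where $I^-$ and $I^+$ are the two parts of $I\setminus\{\tau\}$.
- Call a window *long* if its length is at least $\gamma|I|$. If $\tau$ lies in a long window of an element of $X(I)$, there is also one *paid option* for each pair $p,q\in\{0,\dots,\gamma^{-2}\}$. With $\eta=\gamma^2|I|$ and $J=I\cap[\tau-p\eta,\tau+q\eta]$, this option is
$$A(I_J^-,j-1)+B(X(J),j-1)+A(I_J^+,j-1).$$
Here $I_J^-$ and $I_J^+$ are the possibly empty parts of $I$ on either side of $J$.

Let $\Phi=B(X_0,j_0)$. Within a layout, each recursive call multiplies the interval length by at most $2/3$, and every window has length at least one. Entering a new layout lowers the budget. Hence the recursion has bounded depth, and $\Phi$ takes finitely many values. The inputs of each $+$ gate use elements whose windows lie in disjoint, ordered intervals. By (W1) and induction, $\Phi$ is an unfolding.

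### B.3. Number of Copies

Fix a call $A(I,j)$ and an element $z\in X(I)$. Choose $y\in W(z)$ with $n(y)\le H$. Follow the free options for as long as $W(z)$ is not cut, obtaining intervals $I=I_0\supset I_1\supset\cdots$ that contain $W(z)$. Every leaf $z$ below this call lies in a paid option of some $I_t$.

If $I_t$ has paid options, it contains a long window, say of class $k$ and from chain $C_h$. Then

$$2^k\le|I_t|<(2/\gamma)2^k.$$

Since $y\in I_t$, the pair $(h,k)$ is counted by $n(y)$. The lengths $|I_t|$ decrease geometrically, so each pair accounts for at most $r$ values of $t$. Thus at most $rH$ of the intervals $I_t$ have paid options, and each has at most $4\gamma^{-4}$ of them.

In each paid option, $z$ belongs to at most one of the three calls, and that call has budget $j-1$. A call of $B$ makes at most $w$ calls of $A$. By induction on $j$, a call of either kind with budget $j\ge0$ has at most

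$$(4wrH\gamma^{-4})^{j+1}$$

leaves $z$. The base is $\delta^{-O(1)}$, and $j_0=O(\log^2(1/\delta))$. This proves part (a).

### B.4. Selecting a Term

Fix a chain $P$. We select a term from the top down, using additional randomness. Each visited call *carries* a subset $P'$ of $P$, starting with $P\cap X_0$ at the root. When $P'$ is empty, we stop tracking that branch and complete it arbitrarily.

For now we ignore the budget, and draw fresh points $\tau$ at calls that it would have cut off. The *depth* of a call of $B$, and of its layouts, is the number of calls of $B$ strictly above it.

**At a call of $B$.** If $|X|=1$, collect the carried element. Otherwise, if the depth is $D$, discard $P'$. Otherwise, choose $i$ uniformly among the indices with $P'\cap C_i\ne\varnothing$. Discard the crowded elements of $P'$ in layout $(X,i)$, and pass the rest to the call of $A$ on $T$.

**At a call of $A$ where $\tau$ lies in no long window of $P'$.** Take the free option. Discard the elements whose windows contain $\tau$, and pass each other element to its own side.

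**At a call of $A$ where $\tau$ lies in a long window of $P'$.** Let $[e,e']$ be the connected component containing $\tau$ of the union of all windows of $P'$. Take the paid option with the largest $p$ and $q$ such that

$$[\tau-p\eta,\tau+q\eta]\subseteq[e-1/2,\,e'+1/2].$$

Endpoints are integers, so the windows of $P'$ outside the component miss $J$. Pass those elements to the two calls of $A$. Pass the elements whose windows lie in $J$ to the call of $B$, and discard the rest.

There are three kinds of loss: elements discarded within layouts, elements discarded at depth $D$, and elements that exceed the budget.

### B.5. Loss Within Layouts

Consider one visited layout on a set $X$. By (B1), at most $\gamma|X|$ elements are discarded as crowded.

An element with window length $l$ can be discarded at a free step only if $|I|>l/\gamma$. At such a call, this happens with conditional probability at most $3l/|I|$. Along the calls that carry the element, these bounds sum to at most $3\gamma\sum_{t\ge0}(2/3)^t=9\gamma$.

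An element discarded at a paid step has an endpoint in $[e,e']\setminus J$. If $p=\gamma^{-2}$, there is no such endpoint to the left of $J$. Otherwise, maximality of $p$ places all such endpoints in $[e,\,e-1/2+\eta)$. This set is empty if $\eta\le1/2$, and otherwise contains at most $\eta+1/2\le2\eta$ integers. The right side is symmetric. Because the component contains a long window, the step discards at most

$$4\eta=4\gamma^2|I|\le4\gamma(e'-e)$$

elements. The components used in one layout are disjoint, so its paid steps discard at most $8\gamma|X|$ elements in total.

The expected loss in the layout is therefore at most $18\gamma|X|$. The sets $X$ visited at any one depth are disjoint. Summing over depths $0,\dots,D-1$ gives an expected loss of at most

$$18\gamma DM\le18\delta M.\tag{B2}$$

### B.6. Loss at Depth $D$

Fix $z\in P$. Suppose that $z$ is carried by a call of $B$ at depth $t$ with $|X|>1$. Let $u_t$ be the number of chains $C_h$ that meet $\{z'\in P':z'\preceq z\}$, and define $v_t$ in the same way for $z'\succeq z$. If there is no such call, set $u_t=v_t=0$. Both sequences are nonincreasing.

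Suppose that the chosen spine contains $z$. By (W2), the component of $z$ is $W(z)$ alone. Any next call of $B$ that carries $z$ then has $X(J)=\{z\}$, so $u_{t+1}=v_{t+1}=0$.

Suppose instead that the spine does not contain $z$. By (W2), any later component containing $z$ in this layout lies on one side of the window of each spine element of $P'$. By (W1), all elements of that component lie strictly on the same side of each such spine element as $z$ does.

Order the $u_t$ chains by their first appearance as we descend $P'$ from $z$, starting with the chain of $z$. The two cases show that choosing the $k$th of these chains as the spine gives $u_{t+1}\le k-1$. The spine is uniform among at most $u_t+v_t$ chains. Hence the conditional expected decrease of $u_t$ is at least

$$\frac1{u_t+v_t}\sum_{k=1}^{u_t}(u_t-k+1)\ge\frac{u_t^2}{2(u_t+v_t)}.$$

The analogous bound holds for $v_t$. Since $u_t^2+v_t^2\ge(u_t+v_t)^2/2$, we obtain

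$$\mathbb E[u_{t+1}+v_{t+1}]\le\tfrac34\,\mathbb E[u_t+v_t].$$

The sum starts at no more than $2w$, and is at least 2 whenever it is positive. Thus $z$ is discarded at depth $D$ with probability at most $w(3/4)^D\le\delta$. The expected loss is at most $\delta M$.

### B.7. Loss Due to the Budget

Consider one visited layout on a set $X$. For a visited call on an interval $I$, let $U(I)$ be the union of the long windows that it carries.

We claim that each point $y$ lies in at most $r$ of the sets $U(I)$. The intervals containing $y$ are nested. Let $I$ be the first with $y\in U(I)$, and let $W$ be a long carried window containing $y$. This window stays long, and is passed along with $y$, until a paid step uses its component. After that step, no window carried by a later call of $A$ in this layout contains $y$. While $W$ is carried, the current interval has length at least $\gamma|I|$. This can hold for at most $r$ calls, which proves the claim.

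The conditional probability of a paid step at $I'$ is at most $3|U(I')|/|I'|$. Starting from any visited call on $I$, and conditional on the past, we therefore have

$$\mathbb E\sum_{I'\text{ paid}}|I'|\le3\,\mathbb E\sum_{I'}|U(I')|\le3r|I|.\tag{B3}$$

The sums run over that call and its visited descendants in the same layout.

Let $\nu(y)$ count the paid steps in this layout at intervals containing $y$. Choose $y$ uniformly from $T$, independently of everything else. Given the calls that lead to an interval $I$ containing $y$, the point $y$ is uniform in $I$. By (B3), its expected number of further paid steps is at most $3r$. It therefore has $6r$ or more further paid steps with probability at most $1/2$.

Restarting this argument after every $6r$ paid steps gives $\Pr\{\nu(y)\ge6rk\}\le2^{-k}$. Consequently,

$$\mathbb E\,2^{\nu(y)/(12r)}\le\sum_{k\ge0}2^{(k+1)/2}\,2^{-k}<5.$$

For $z\in X$, let $\nu(z)$ count the paid steps in this layout at intervals containing $W(z)$. Then $\nu(z)\le\nu(y)$ on the first unit interval of $W(z)$. These unit intervals have disjoint interiors and $|T|=2|X|$, so

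$$\mathbb E\sum_{z\in X}2^{\nu(z)/(12r)}\le10|X|.\tag{B4}$$

For $z\in X_0$, let $\nu_t(z)$ be the sum of $\nu(z)$ over the visited layouts of depth less than $t$ that contain $z$. All elements of a set $X$ visited at depth $t$ have the same value of $\nu_t$, namely the number of paid steps between the root and that call. Applying (B4) conditionally at each depth gives

$$\mathbb E\sum_{z\in X_0}2^{\nu_D(z)/(12r)}\le10^DM.$$

By the choice of $j_0$, the expected number of elements with $\nu_D(z)>j_0$ is at most $\delta M$.

Now restore the budget. Our selections define a term of $\Phi$ that contains every collected element with $\nu_D(z)\le j_0$. The losses outside $X_0$, within layouts, at depth $D$, and due to the budget total at most $(1+18+1+1)\delta M$ in expectation. The best term of $\Phi$ does at least as well as this random term, which proves part (b). □

## Appendix C. Proof of Proposition 3

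We first replace the network by a graph with small cuts, and then apply dynamic programming with rounded states. The rounding follows the standard trimming method (Ibarra and Kim 1975; see also Lampis 2014).

If all $\omega_a$ vanish, the plan $x=0$ suffices. Otherwise, scale so that $\sum_a\omega_a=1$, and delete the tasks of weight zero. By decreasing $\delta$, we may assume that $w=1/\delta$ is an integer. Set $\gamma=\delta^2$ and $H=72w^2/\delta$.

**Step 1: Rounding the precedence relations.** By repeated longest path computations, remove chains of weight greater than $\delta$ for as long as possible. Call them $C_1,\dots,C_w$, allowing empty chains, and ignore the other tasks. Every chain of the network loses weight at most $\delta$.

Arrange the retained tasks, in the order of a linear extension, as consecutive intervals $[p_a,q_a]\subseteq[0,1]$ of lengths $\omega_a$. Suppose that task $a$ has a successor in $C_h$, and let $b$ be the first one. We call $[q_a,p_b]$ a *link*. If the link has length zero, let $\rho_{ah}=p_b$. If it has class $k$, let $\rho_{ah}$ be $p_b$ rounded up to a multiple of $\gamma2^k$. In both cases,

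$$0\le\rho_{ah}-p_b\le\gamma(p_b-q_a).\tag{C1}$$

Form a directed graph $G'$ on the retained tasks, a source placed before them, and a sink placed after them. Join the tasks of each nonempty $C_h$ into a source-to-sink path. For each link, add an arc from $a$ to the first task $b'\in C_h$ with $q_{b'}>\rho_{ah}$, if there is one. Since $b'\succeq b$, the tasks on every path of $G'$ form a chain.

Conversely, let $P$ be a chain of retained tasks. Go from the source to its first element. From the current element $a$, go to the first later element $a'$ of $P$ that is reachable in $G'$. If there is none, go to the sink and set $p_{a'}=1$.

The skipped elements of $C_h$ lie inside $[p_b,\rho_{ah}]$. By (C1), their weight is at most $\gamma(p_{a'}-q_a)$. Summing over $h$ and over the steps, the path misses weight at most $w\gamma=\delta$ of $P$.

**Step 2: Bounding the cuts.** The links from one chain to another have nondecreasing left and right endpoints. Apply Lemma 2 to the links of positive length in each of these $w^2$ families, and let $n(y)$ be the sum of the functions $n_1(y)$. Then $\int n(y)\,dy\le72w^2$.

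Call task $a$ *crowded* if $n(y)>H$ throughout $[p_a,q_a)$. Crowded tasks have total weight at most $\delta$. Keep them in $G'$ but give them duration zero, and let $\psi'$ be the resulting longest path length. For every $x$ and $s$,

$$0\le\psi(x,\xi^s)-\psi'(x,\xi^s)\le3\delta.\tag{C2}$$

For an uncrowded task $a$, let $Z_a$ consist of the vertices at or after $a$ that receive an arc from a vertex before $a$. Choose $y\in[p_a,q_a)$ with $n(y)\le H$. Each vertex of $Z_a$ is the sink, the first task of some $C_h$ at or after $a$, or the head of a link arc whose value $\rho$ exceeds $y$.

In the last case, the link starts at or before $y$ and has positive length, say of class $k$. It lies within distance $2^k$ of $y$, so its family and class are counted by $n(y)$. Moreover, $\rho$ is a multiple of $\gamma2^k$ in $(y,\,y+3\cdot2^k]$. The head is determined by $\rho$ and its chain. Therefore

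$$|Z_a|\le Z:=1+w+3H/\gamma.$$

**Step 3: Dynamic programming.** Let $a_1,\dots,a_t$ be the uncrowded tasks in order. If $t=0$, the plan $x=0$ suffices by (C2). Otherwise, let $a_{t+1}$ be the sink and $Z_{a_{t+1}}=\{a_{t+1}\}$.

For a block $B=\{a_i,\dots,a_j\}$, a scenario, and insurance decisions on $B$, define a matrix indexed by $u\in Z_{a_i}$ and $v\in Z_{a_{j+1}}$. Consider the paths from $u$ to $v$, possibly with no arcs, on which $v$ is the first vertex at or after $a_{j+1}$. The $(u,v)$ entry is the largest total duration of tasks of $B$ on such a path, or $-\infty$ if there is none.

The finite entries lie in $[0,\omega(B)]$, and their positions do not depend on the decisions. The matrix of two consecutive blocks is the $(\max,+)$ product of their matrices. The largest entry for the full block is $\psi'$.

Organize the blocks in a balanced binary tree of height at most $h=\lceil\log_2(2m)\rceil$. At a leaf, list both decisions. At an internal block $B$, form all combinations of one listed decision vector from each child. Group them by their $N$ matrices, with finite entries rounded down to multiples of $\delta\omega(B)/h$. Keep a cheapest member of each group, together with its exact matrices.

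By induction, every decision vector on a block $B$ of height $i$ has a listed representative that costs no more and whose finite entries differ by at most $i\delta\omega(B)/h$. At the root, the difference is at most $\delta$. Leave all other tasks uninsured. Together with (C2), this gives the required error of $4\delta$.

Each list has at most $(1+h/\delta)^{NZ^2}$ members. Since $h^k\le k!\,e^h$ for every $k$, and $Z$ depends only on $\delta$, this is at most a function of $N$ and $\delta$ times $m^2$. The bound on the running time follows. □
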